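\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage{cite}

\def\la{\lambda}
\def\La{\Lambda}
\def\vp{\varphi}
\def\ve{\varepsilon}
\def\R{\mathbb R}
\def\Crep{\mathcal C_{\rm rep}}
\def\Csym{\mathcal C_{\rm sym}}
\def\Ccut{\mathcal C_{\rm cut}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}

\title{Delay Robustness of Nonlinear Consensus Algorithms: Necessary and Sufficient Conditions on a Scalar Monotone Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the absence of delays, integral connectivity of a time-varying undirected graph ensures consensus for every continuous, odd, attractive coupling. For linear couplings this criterion is known to survive bounded communication delays. In this paper we find exactly which monotone couplings have this property. We consider scalar agents, bounded weights, and a common continuous, odd, non-decreasing coupling $\vp$ that vanishes only at zero. Consensus holds under all bounded delays on all integrally connected type-symmetric networks if and only if, near zero, $\vp$ is within constant factors of a Lipschitz function. For cut-balanced networks the exact condition is this one together with a doubling property. For repeatedly strongly connected networks it is the Osgood condition. Reciprocity and repeated connectivity need hold only after integration over time windows that carry uniformly bounded weight. If the Lipschitz-type condition fails, as it does for finite-time protocols, then for every constant delay, however small, some integrally connected undirected network of four agents stays split into two distant groups. In the two reciprocal cases, our conditions imply that all bounded solutions of the associated delay differential inequalities have finite length. For the linear coupling this answers an open question of Proskurnikov and Calafiore.
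\end{abstract}

\section{Introduction}

Many distributed algorithms for coordination, estimation and optimization contain a consensus protocol, in which each agent is attracted by the values of its neighbors~\cite{OM}. The attraction is often nonlinear. Actuators saturate, a designer may soften the response to small differences, and finite-time protocols~\cite{WX} deliberately sharpen it. A standard model for $n$ agents with values $x_i\in\R$ is
\begin{equation}\label{eq.undelayed}
\dot x_i(t)=\sum_{j=1}^n a_{ij}(t)\,\vp\big(x_j(t)-x_i(t)\big),\quad i=1,\ldots,n,
\end{equation}
where $a_{ij}(t)\ge0$ are the influence weights and $\vp$ is the \emph{coupling}. One asks whether all values converge to a common limit.

There are two main kinds of sufficient conditions. The first kind asks the graph to become connected again and again, in a uniform way~\cite{Moreau,LFM}. The second kind asks only for \emph{integral connectivity}, that is, for connectivity of the graph formed by the pairs with
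\begin{equation}\label{eq.persistent}
\int_0^\infty a_{ij}(t)\,dt=\infty,
\end{equation}
but requires the interactions to be reciprocal. Reciprocity may be pairwise (type-symmetry) or between groups (cut-balance)~\cite{HT,MNP}, and it need not be instantaneous~\cite{MH,PFT}. Criteria of both kinds have counterparts for differential and recurrent averaging inequalities~\cite{PC17,PCC}.

In practice the neighbors' values arrive with \emph{communication delays}. Criteria of the first kind are known to tolerate bounded delays, also for various nonlinear couplings~\cite{Moreau,PJM,MPA}. For criteria of the second kind in continuous time, delay robustness was established by Proskurnikov and Calafiore~\cite{PC20,PC23} for the linear coupling and non-instantaneously type-symmetric weights. They left open in~\cite{PC20} whether the functions $\dot x_i$ and $a_{ij}(x_j-x_i)$ remain summable, as they are under type-symmetry without delays.

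The linear theory extends at once to couplings whose gain $\vp(z)/z$ stays between two positive constants on bounded sets, since the gain can be absorbed into the weights. Work on delayed opinion dynamics such as~\cite{Has,CCP} also assumes gains of this kind. Without delays no such bound is needed to preserve type-symmetry: if $\vp$ is odd, the two ends of a link use the same gain. With delays, they evaluate the gain at different points. If it vanishes or blows up at zero, the ratio of the two effective weights can be unbounded, and reciprocity is lost. The linear theory therefore does not tell which algorithms~\eqref{eq.undelayed} are delay-robust.

In this paper we answer this question for all continuous, odd, non-decreasing couplings that vanish only at zero. Weights and delays are bounded, and robustness is required for all networks in a given class. The three standard classes, defined in Section~\ref{sec.prelim}, lead to three different answers (Theorem~\ref{thm.main}). For repeatedly strongly connected networks, the exact condition is that of Osgood. For integrally connected type-symmetric networks, $\vp$ must be comparable to a Lipschitz function; a sector bound $0<\vp(z)/z\le1$ is not enough. For integrally connected cut-balanced networks, $\vp$ must also be doubling. In each case there is no intermediate delay margin. Either all bounded delays are harmless, or consensus can fail under any positive bound on the delays, leaving almost all of the initial disagreement (Theorem~\ref{thm.fail}).

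The main difficulty is sufficiency in the two reciprocal cases, where the evolutionary matrices used in~\cite{PC20} are not available. We replace each value by its maximum over two consecutive time windows. This restores reciprocity and leads to a discrete inequality in which the coupling no longer appears. The outcome is a bound on the length of every bounded trajectory (Theorem~\ref{thm.length}), whose linear case settles the question from~\cite{PC20}.

\section{Preliminaries}\label{sec.prelim}

We write $[1:n]=\{1,\ldots,n\}$, $y^+=\max(y,0)$ and $\vp^+(z)=\vp(z)^+$.

\subsection{Matrices and graphs}

A \emph{network} is a measurable matrix function $A(t)=(a_{ij}(t))_{i,j\in[1:n]}$, $t\ge0$, with $a_{ii}\equiv0$ and $0\le a_{ij}(t)\le\bar a<\infty$. We put $\alpha_i(t)=\sum_ja_{ij}(t)$. The \emph{persistent graph} $G_\infty$ has an arc $(j,i)$ whenever~\eqref{eq.persistent} holds. We call it connected if it is connected when the directions of arcs are ignored. A network is \emph{weight-balanced} if $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$.

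A \emph{system of windows} consists of intervals $I_p=[t_p,t_{p+1}]$, where $0=t_0<t_1<\ldots$ and $t_p\to\infty$, such that for some constant $M$
\begin{equation}\label{eq.M}
A^p_{ij}:=\int_{I_p}a_{ij}(t)\,dt\le M\quad\forall i,j\in[1:n]\;\;\forall p\ge0.
\end{equation}
The following notions come from~\cite{MH,PC20}. We include the bound~\eqref{eq.M} in the definitions and omit the word ``non-instantaneously''.

\begin{defn}\label{def.networks}
A network is called
\begin{itemize}
\item \emph{repeatedly strongly connected} if, for some system of windows and some $\ve>0$, the graph with arcs $\{(j,i):A^p_{ij}\ge\ve\}$ is strongly connected for each $p$;
\item \emph{type-symmetric} if, for some system of windows and some $K\ge1$, one has $A^p_{ij}\le KA^p_{ji}$ for all $i,j,p$;
\item \emph{cut-balanced} if, for some system of windows and some $K\ge1$,
\[
\sum_{i\notin S,\,j\in S}A^p_{ij}\le K\sum_{i\notin S,\,j\in S}A^p_{ji}\quad\forall S\subset[1:n]\;\;\forall p\ge0.
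\]
\end{itemize}
\end{defn}

Let $\Crep$ be the class of repeatedly strongly connected networks. Let $\Csym$ and $\Ccut$ be the classes of type-symmetric and cut-balanced networks, respectively, with connected $G_\infty$. The number of agents is arbitrary. Clearly $\Csym\subset\Ccut$. Also $\Crep\subset\Ccut$, since in each window every nontrivial cut carries a weight between $\ve$ and $n^2M$ in each direction. Taking $t_p=p$ shows that symmetric networks are type-symmetric and weight-balanced networks are cut-balanced, in both cases with $K=1$.

\subsection{Nonlinear delay systems}

\begin{defn}
A \emph{coupling} is a continuous, odd, non-decreasing function $\vp:\R\to\R$ with $\vp(z)>0$ for $z>0$.
\end{defn}

Given measurable delays $0\le h_{ij}(t)\le\bar h<\infty$, put $\hat x^i_j(t)=x_j(t-h_{ij}(t))$. We study the equations
\begin{equation}\label{eq.eq}
\dot x_i(t)=\sum_{j=1}^na_{ij}(t)\,\vp\big(\hat x^i_j(t)-x_i(t)\big),\quad i\in[1:n],
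\end{equation}
and the associated inequalities
\begin{equation}\label{eq.ineq}
\dot x_i(t)\le\sum_{j=1}^na_{ij}(t)\,\vp\big(\hat x^i_j(t)-x_i(t)\big),\quad i\in[1:n].
\end{equation}
A solution is a function $x:[-\bar h,\infty)\to\R^n$ that is bounded and Borel on $[-\bar h,0]$, locally absolutely continuous on $[0,\infty)$, and satisfies the relation for almost all $t\ge0$. Uniqueness is not assumed. The \emph{residual} $\Delta_i(t)\ge0$ is the right-hand side of~\eqref{eq.ineq} minus $\dot x_i(t)$. A solution \emph{reaches consensus} if all $x_i(t)$ tend to the same finite limit. All solutions of~\eqref{eq.eq} are bounded, by Proposition~\ref{prop.max} below.

\section{Main results}

\begin{defn}
A coupling is \emph{delay-robust} on a class of networks if, for every network in the class and all bounded delays, every solution of~\eqref{eq.eq} reaches consensus.
\end{defn}

The classification uses three conditions, in which $C$ stands for some finite constant:
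\begin{gather}
\int_0^1\frac{dz}{\vp(z)}=\infty,\tag{O}\label{O}\\
\vp(z)\le C\big(\vp(w)+z-w\big)\quad\text{whenever } 0\le w\le z\le1,\tag{L}\label{L}\\
\vp(2z)\le C\vp(z)\quad\text{whenever } 0\le z\le1.\tag{D}\label{D}
\end{gather}
Here \eqref{O} is the Osgood condition and \eqref{D} is the doubling condition. Condition~\eqref{L} says that $\vp$ is within constant factors of a Lipschitz function near zero (Proposition~\ref{prop.phi}).

\begin{thm}\label{thm.main}
A coupling is delay-robust
\begin{itemize}
\item[(a)] on $\Crep$ if and only if \eqref{O} holds;
\item[(b)] on $\Csym$ if and only if \eqref{L} holds;
\item[(c)] on $\Ccut$ if and only if both \eqref{L} and \eqref{D} hold.
\end{itemize}
In each case, the condition also ensures consensus for all bounded solutions of the inequalities~\eqref{eq.ineq} on networks of that class.
\end{thm}

The next two theorems give stronger forms of sufficiency in (b) and (c), and of necessity in all three cases.

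\begin{thm}\label{thm.length}
Let the coupling satisfy~\eqref{L}. Assume either that the network is type-symmetric, or that it is cut-balanced and~\eqref{D} holds. Let $x$ be a solution of~\eqref{eq.ineq} whose values $x_i(t)$, $t\ge-\bar h$, all lie in an interval of length $R\le R_0$. Then
\begin{equation}\label{eq.length}
\sum_i\int_0^\infty\Big(|\dot x_i|+\Delta_i+\sum_ja_{ij}\big(|\vp(\hat x^i_j-x_i)|+|\vp(x_j-x_i)|\big)\Big)\,dt\le CR,
\end{equation}
where $C$ depends only on $n$, $K$, $M$, $\bar a\bar h$, $\vp$ and $R_0$. In particular, the limit $x^*=\lim_{t\to\infty}x(t)$ exists, and $x_i^*=x_j^*$ for every arc $(j,i)$ of $G_\infty$. No connectivity is assumed here.
\end{thm}

\begin{thm}\label{thm.fail}
Let $\vp$ be a coupling, $h>0$ and $\theta\in(0,1/2]$. Call a solution \emph{split} if, for all $t$, half of the agents stay in $[1-\theta,1]$ and the other half stay in $[-1,-1+\theta]$.
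\begin{itemize}
\item[(a)] If \eqref{L} fails, there is a symmetric network of four agents, with weights in $[0,1]$ and connected $G_\infty$, for which~\eqref{eq.eq} with $h_{ij}\equiv h$ has a split solution.
\item[(b)] If \eqref{O} fails, such a network can be chosen $2h$-periodic, so that it also belongs to $\Crep$.
\item[(c)] If \eqref{D} fails, there is a weight-balanced network of six agents, with weights in $[0,1]$ and strongly connected $G_\infty$, for which~\eqref{eq.eq} with $h_{ij}\equiv0$ has a split solution.
\end{itemize}
\end{thm}

\begin{rem}
The failure in Theorem~\ref{thm.fail}(a),(b) is caused by the delay. Indeed, consider~\eqref{eq.undelayed} with symmetric weights and any coupling. For each $m$ the sum of the $m$ largest values is non-increasing, as in~\cite{HT}. So the sorted values converge and, by continuity, so does $x(t)$. The identity $\frac d{dt}\sum_ix_i^2=-\sum_{i,j}a_{ij}(x_j-x_i)\vp(x_j-x_i)$ then shows that persistent arcs join equal limits.
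\end{rem}

\begin{rem}
The three conditions in Theorem~\ref{thm.main} are successively stronger, as the following examples show.
\begin{center}
\begin{tabular}{l|ccc}
$\vp(z)$ for small $z>0$ & robust on $\Crep$ & on $\Csym$ & on $\Ccut$\\ \hline
$z^\beta$, $0<\beta<1$ (finite-time protocols) & no & no & no\\
$z\ln(1/z)$ & yes & no & no\\
$e^{-1/z}$ & yes & yes & no\\
$z^\beta$, $\beta\ge1$ & yes & yes & yes
\end{tabular}
\end{center}
The sector bound $\vp(z)\le z$ does not imply~\eqref{L}. For a counterexample, let $z_0=1/4$ and $z_{k+1}=z_k^2$, put $\vp(z_k)=z_k$ and $\vp(z_k-z_k^2)=z_k^2$, and interpolate linearly.
\end{rem}

\begin{rem}
The coupling $\vp(z)=z$ satisfies \eqref{L} and \eqref{D}, and all networks in~\cite[Theorem~1]{PC20} belong to $\Ccut$. Hence, for every bounded solution in that theorem, $\dot x_i$ and $a_{ij}(x_j-x_i)$ belong to $L_1[0,\infty)$. This is the question left open there. The residuals are summable as well.
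\end{rem}

\begin{rem}
The positive results also cover terms $g_{ij}(t,x)\,\vp(\hat x^i_j-x_i)$ with gains $g_{ij}$ that stay between two positive constants along the solution, since these can be absorbed into the weights. This includes non-monotone functions such as $z/(1+z^2)$. We do not classify general non-monotone couplings or couplings of vector values, and we make no claim about unbounded solutions of~\eqref{eq.ineq}.
\end{rem}

The bound~\eqref{eq.length} also gives a convergence rate. Put
\[
\La(t)=\max_i\sup_{[t-\bar h,t]}x_i,\qquad\la(t)=\min_i\inf_{[t-\bar h,t]}x_i,\qquad r(t)=\La(t)-\la(t).
\]
Call a compact interval $J$ of length at least $\bar h$ \emph{connecting} if the pairs $\{i,j\}$ with $\int_J(a_{ij}+a_{ji})\,dt\ge1$ form a connected graph.

\begin{cor}\label{cor.rate}
Under the assumptions of Theorem~\ref{thm.length}, let $x$ solve~\eqref{eq.eq} and let $r=r(t_p)>0$. If $[t_p,t]$ contains more than $Cr/\vp(r/(4n))$ non-overlapping connecting intervals, then $r(t)\le r/2$. Here $C$ depends on the same parameters as in Theorem~\ref{thm.length}.
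\end{cor}

If $\vp(z)=z^\beta$ for $z>0$, with $\beta\ge1$, this number is $O(r^{1-\beta})$. That is the order of the halving time for two agents with unit weights and no delay.

\section{Technical propositions}

This section collects the tools. They are proved in Section~\ref{sec.proofs}. The first is the usual maximum principle, cf.~\cite{MPA,PC20}.

\begin{prop}\label{prop.max}
For any coupling, $\La$ is non-increasing along solutions of~\eqref{eq.ineq}, and $\la$ is non-decreasing along solutions of~\eqref{eq.eq}.
\end{prop}

Next, let $\psi$ be the odd function given for $z\ge0$ by the classical Lipschitz envelope (cf.~\cite{McS})
\begin{equation}\label{eq.psi}
\psi(z)=\min_{0\le w\le z}\big(\vp(w)+z-w\big).
\end{equation}

\begin{prop}\label{prop.phi}
Let $\vp$ be a coupling.
\begin{itemize}
\item[(a)] If the inequality in \eqref{L} or \eqref{D} holds for $z$ in some interval $[0,z_0]$, $z_0>0$, then it holds on every interval $[0,R_0]$, with another constant.
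\item[(b)] The function $\psi$ is a $1$-Lipschitz coupling. Under~\eqref{L}, $\psi\le\vp\le C(R_0)\psi$ on $[0,R_0]$. Conversely, if $\vp$ is within constant factors of some Lipschitz function near zero, then~\eqref{L} holds.
\item[(c)] Condition \eqref{L} implies $\vp(z)=O(z)$ as $z\downarrow0$, and hence~\eqref{O}. Under~\eqref{D}, it is equivalent to $\vp(z)=O(z)$.
\end{itemize}
\end{prop}

In the sufficiency proofs we may assume that
\begin{equation}\label{eq.long}
t_{p+1}-t_p\ge\bar h\quad\forall p\ge0.
\end{equation}
Indeed, merge consecutive windows until their total length first reaches $\bar h$, and repeat. This replaces $M$ by $M+\bar a\bar h$ and preserves each property in Definition~\ref{def.networks}.

For a solution of~\eqref{eq.ineq}, put $I_{-1}=[-\bar h,0]$ and $\kappa=e^{nM}$, and define for $p\ge0$
\begin{equation}\label{eq.env}
\begin{aligned}
X_i(p)&=\sup_{I_{p-1}\cup I_p}x_i, &\qquad \omega_i(p)&=X_i(p)-\min_{I_p}x_i,\\
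\ell_i(p)&=\kappa\sum_jA^p_{ij}\,\vp^+\big(X_j(p)-X_i(p)\big), &\qquad N_i(p)&=\sum_jA^p_{ij}\,\vp^+\big(X_i(p)-X_j(p)\big).
\end{aligned}
\end{equation}
Thus $\ell_i$ and $N_i$ measure the upward and the downward attraction on agent $i$, evaluated at the maxima $X(p)$. Both ends of a link now use the same difference of values. For $p\ge1$ define $d_i(p)$ and $E_i(p)$ by
\begin{equation}\label{eq.rec}
X_i(p)=X_i(p-1)+\ell_i(p)-d_i(p),\qquad E_i(p)=\ell_i(p)+d_i(p).
\end{equation}
The next lemma says that a delay can postpone the effect of a downward attraction, but cannot erase it.

\begin{lem}\label{lem.env}
Let $\vp$ be a $1$-Lipschitz coupling, and let \eqref{eq.M} and \eqref{eq.long} hold. Then, for all $i$ and $p\ge1$, one has $d_i(p)\ge0$ and
\begin{equation}\label{eq.repay}
\max\{N_i(p),\omega_i(p)\}\le\kappa^2\big(E_i(p)+E_i(p+1)+E_i(p+2)\big).
\end{equation}
\end{lem}

The key step is a statement about sequences. Informally, an agent can be lifted only by agents that stay above it, and these must themselves be lifted or lowered by a comparable amount, at once or within two steps.

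\begin{lem}\label{lem.discrete}
Let the numbers $X_i(p)$, $i\in[1:n]$, $p\ge0$, lie in an interval of length $R$. Suppose that~\eqref{eq.rec} holds for $p\ge1$ with $d_i(p)\ge0$ and $\ell_i(p)=\sum_j\ell_{ij}(p)$, where
\begin{gather}
0\le\ell_{ij}(p)\le\Gamma\,\big(X_j(p)-X_i(p)\big)^+,\label{eq.gap}\\
\ell_{ij}(p)\le\Gamma\,\big(E_j(p)+E_j(p+1)+E_j(p+2)\big).\label{eq.pay}
\end{gather}
Then $\sum_{p\ge1}\sum_iE_i(p)\le C(n,\Gamma)R$.
\end{lem}

The last lemma turns a solution of the inequalities into a split solution of the equations. It shows why summability of the residuals is tied to consensus.

\begin{lem}\label{lem.mirror}
Let $h\ge0$ and $\theta\in(0,1/2]$. Let $x$ solve~\eqref{eq.ineq} with $h_{ij}\equiv h$ and $a_{ij}\le1$, and suppose that $x_i(t)\in[1-\theta,1]$ and $\Delta_i(t)\le\vp(1)$ for all $i,t$. Add a copy $i'$ of each agent $i$, and put
\[
x_{i'}=-x_i,\qquad a_{i'j'}=a_{ij},\qquad a_{ii'}(t)=a_{i'i}(t)=\frac{\Delta_i(t)}{\vp\big(x_i(t-h)+x_i(t)\big)},
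\]
all other new weights being zero. This gives a split solution of~\eqref{eq.eq} for $2n$ agents, with all delays equal to $h$ and weights in $[0,1]$. Symmetry and weight-balance are preserved. If $\Delta_i\notin L_1[0,\infty)$, both arcs between $i$ and $i'$ are persistent.
\end{lem}

Finally, for $z,s\ge0$, let $\Phi_s(z)$ be the value at time $s$ of the solution of $\dot y=-\vp(y)$, $y(0)=z$. Since $\vp$ is non-decreasing, this solution is unique forward in time, and $\Phi_s$ is non-decreasing and $1$-Lipschitz. The time needed to reach zero is $\int_0^zdy/\vp(y)$. So under~\eqref{O}, $\Phi_s(z)>0$ for all $z>0$. If~\eqref{O} fails and $s>0$, then $\Phi_s(z)=0$ for all small $z$.

\section{Proofs}\label{sec.proofs}

We prove the technical statements first, then Theorems~\ref{thm.length} and~\ref{thm.fail}, and deduce Theorem~\ref{thm.main} last.

\subsection{Proof of Proposition~\ref{prop.max}}

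Fix $s\ge0$, and put $G(t)=\max_i\sup_{[s-\bar h,t]}x_i$ for $t\ge s$. This function is locally absolutely continuous, since $0\le G(t')-G(t)\le\sum_i\int_t^{t'}|\dot x_i|$ for $t'\ge t$. Take $t>s$ at which $G$ and $x$ are differentiable and~\eqref{eq.ineq} holds. If $x_i(t)<G(t)$ for all $i$, then $\dot G(t)=0$. Otherwise, the nonnegative function $G-x_i$ vanishes at $t$ for some $i$. Then $\dot G(t)=\dot x_i(t)\le0$, because $\hat x^i_j(t)\le G(t)=x_i(t)$ for all $j$. Hence $\La(t)\le G(t)\le G(s)=\La(s)$. The claim about $\la$ follows by passing to $-x$, since $\vp$ is odd. $\blacksquare$

\subsection{Proof of Proposition~\ref{prop.phi}}

(a) Let $z\in[z_0,R_0]$. Then $\vp(2z)/\vp(z)\le\vp(2R_0)/\vp(z_0)$. Also, $\vp(z)\le\vp(R_0)$, while $\vp(w)+z-w\ge\min\{\vp(z_0/2),z_0/2\}$ for all $w\in[0,z]$.

(b) By monotonicity of $\vp$, we have $\psi(z)=\inf_{w\ge0}\big(\vp(w)+(z-w)^+\big)$ for $z\ge0$. This is an infimum of non-decreasing $1$-Lipschitz functions. By~\eqref{eq.psi}, $\psi(0)=0$ and $0<\psi(z)\le\vp(z)$ for $z>0$. The inequality in~\eqref{L} is exactly $\vp\le C\psi$. Conversely, let $\chi\le\vp\le C\chi$ on $[0,z_0]$, where $\chi$ has Lipschitz constant $L$. Then $\vp(z)\le C\big(\vp(w)+L(z-w)\big)$ for $0\le w\le z\le z_0$, and (a) applies.

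(c) For the first claim, take $w=0$ in~\eqref{L}. Conversely, assume~\eqref{D} and $\vp(z)\le Cz$ on $[0,1]$. If $w\ge z/2$, then $\vp(z)\le C\vp(w)$. Otherwise $\vp(z)\le2C(z-w)$. $\blacksquare$

\subsection{Proof of Lemma~\ref{lem.env}}

Fix $i$, and put $u_p(t)=X_i(p)-x_i(t)\ge0$ for $t\in I_p$. By~\eqref{eq.long}, $\hat x^i_j(t)\le X_j(p)$ on $I_p$. Since $\vp$ is non-decreasing and $1$-Lipschitz,
\begin{equation}\label{eq.freeze}
\vp\big(\hat x^i_j(t)-x_i(t)\big)\le\vp\big(X_j(p)-X_i(p)\big)+u_p(t),\quad t\in I_p.
\end{equation}
Therefore, almost everywhere on $I_p$,
\[
\dot u_p+\alpha_iu_p\ge\sum_ja_{ij}\,\vp^+\big(X_i(p)-X_j(p)\big)-\sum_ja_{ij}\,\vp^+\big(X_j(p)-X_i(p)\big).
\]
For $t_p\le s\le t\le t_{p+1}$, the factor $\exp(-\int_s^t\alpha_i)$ lies in $[\kappa^{-1},1]$. Variation of constants thus gives
\begin{gather}
u_p(s)\le\kappa u_p(t)+\ell_i(p),\quad t_p\le s\le t\le t_{p+1},\label{eq.back}\\
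N_i(p)\le\kappa u_p(t_{p+1})+\ell_i(p).\label{eq.N}
\end{gather}
In particular,
\begin{equation}\label{eq.attained}
\text{if $x_i$ takes the value $X_i(p)$ on $I_p$, then}\quad X_i(p)-x_i(t_p)\le\ell_i(p).
\end{equation}

Let $p\ge1$. If $X_i(p)\le X_i(p-1)$, then clearly $d_i(p)\ge0$. Otherwise $X_i(p)$ is attained on $I_p$, and $d_i(p)\ge0$ follows from~\eqref{eq.attained} and $x_i(t_p)\le X_i(p-1)$.

We claim that $u_{p+1}(t)\le d_i(p+2)$ for some $t\in I_{p+1}$. If $X_i(p+2)$ is attained at a point $t\in I_{p+1}$, then $u_{p+1}(t)=X_i(p+1)-X_i(p+2)\le d_i(p+2)$. Otherwise it is attained on $I_{p+2}$, and~\eqref{eq.attained} gives
\[
u_{p+1}(t_{p+2})\le X_i(p+1)-X_i(p+2)+\ell_i(p+2)=d_i(p+2).
\]
This proves the claim. By~\eqref{eq.back} on $I_{p+1}$, we get $u_{p+1}(t_{p+1})\le\kappa d_i(p+2)+\ell_i(p+1)$. Hence
\[
u_p(t_{p+1})=X_i(p)-X_i(p+1)+u_{p+1}(t_{p+1})\le d_i(p+1)+\kappa d_i(p+2).
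\]
Substituting this into~\eqref{eq.N}, and into~\eqref{eq.back} with $t=t_{p+1}$, proves~\eqref{eq.repay}. $\blacksquare$

\subsection{Proof of Lemma~\ref{lem.discrete}}

We use sums of sorted values, as Hendrickx and Tsitsiklis did in the undelayed case~\cite{HT}. The additional difficulty is that the ranks may change during the two steps allowed by~\eqref{eq.pay}.

For each $p$, rank the agents by decreasing $X_i(p)$, breaking ties arbitrarily. Let $Z_1(p)\ge\ldots\ge Z_n(p)$ be the sorted values, $T_m(p)$ the set of agents of ranks $1,\ldots,m$, and $\Sigma_m=Z_1+\ldots+Z_m$. For $p\ge1$ put
\[
U_m(p)=\sum_{i\in T_m(p)}\ell_i(p),\qquad H_m(p)=2U_m(p)+\Sigma_m(p-1)-\Sigma_m(p).
\]
By~\eqref{eq.rec},
\[
H_m(p)=\sum_{i\in T_m(p)}E_i(p)+\Big[\Sigma_m(p-1)-\sum_{i\in T_m(p)}X_i(p-1)\Big],
\]
and the bracket is nonnegative. We shall use three facts:
\begin{gather}
U_m(p)\le\sum_{i\in T_m(p)}E_i(p)\le H_m(p),\label{eq.F1}\\
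X_j(p-1)-Z_{m+1}(p-1)\le H_m(p)\quad\text{if } j\notin T_m(p),\label{eq.F2}\\
Z_m(p)\le Z_m(p-1)+U_m(p).\label{eq.F3}
\end{gather}
The first is immediate. For the second, the sum of $X_i(p-1)$ over $T_m(p)\cup\{j\}$ is at most $\Sigma_{m+1}(p-1)$, so the bracket is at least the left-hand side of~\eqref{eq.F2}. For the third, each of the $m$ agents in $T_m(p)$ satisfies $X_i(p-1)\ge Z_m(p)-U_m(p)$.

Write $\|f\|=\sum_{p\ge1}f(p)$ for a nonnegative sequence $f$, and let $C$ denote constants that depend only on $n$ and $\Gamma$. Telescoping gives
\begin{equation}\label{eq.tele}
\|H_m\|\le2\|U_m\|+mR.
\end{equation}
We prove that $\|H_m\|\le CR$ by induction on $m$. By~\eqref{eq.F1}, the case $m=n$ is the assertion of the lemma. The case $m=1$ holds because $U_1\equiv0$ by~\eqref{eq.gap}.

Assume that $\|H_m\|\le CR$ for some $m<n$. For $k\le m$, let $b_k(p)=\ell_{ij}(p)$, where $i$ has rank $m+1$ and $j$ has rank $k$ at step $p$. By~\eqref{eq.gap},
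\begin{equation}\label{eq.b}
U_{m+1}=U_m+\sum_{k\le m}b_k,\qquad b_k\le\Gamma(Z_k-Z_{m+1}).
\end{equation}
Fix $p\ge1$ and $k\le m$, and put $W=H_m(p)+H_m(p+1)+H_m(p+2)$. We show that
\begin{equation}\label{eq.inner}
b_k(p)\le CW+\Gamma\sum_{l<k}b_l(p+1).
\end{equation}
Let $j$ be the agent of rank $k$ at step $p$, so that $X_j(p)=Z_k(p)$.

\textbf{Case 1.} Suppose that $j\in T_m(p+1)\cap T_m(p+2)$. Then $b_k(p)\le\Gamma W$ by~\eqref{eq.pay} and~\eqref{eq.F1}.

\textbf{Case 2.} Suppose that $j\notin T_m(p+1)$. Then $Z_k(p)-Z_{m+1}(p)\le W$ by~\eqref{eq.F2}, so $b_k(p)\le\Gamma W$ by~\eqref{eq.b}.

\textbf{Case 3.} Suppose that $j\in T_m(p+1)\setminus T_m(p+2)$. By~\eqref{eq.F1}, $X_j(p)-X_j(p+1)\le H_m(p+1)$. By~\eqref{eq.F2}, $X_j(p+1)-Z_{m+1}(p+1)\le H_m(p+2)$. Adding these gives
\begin{equation}\label{eq.close}
Z_k(p)-Z_{m+1}(p+1)\le W.
\end{equation}
Since $U_k\le U_m\le H_m$, \eqref{eq.F3} and~\eqref{eq.close} give $Z_k(p+1)-Z_{m+1}(p+1)\le2W$. Hence $b_l(p+1)\le2\Gamma W$ for $k\le l\le m$. Now use~\eqref{eq.close}, then~\eqref{eq.F3} for the rank $m+1$, and then~\eqref{eq.b}:
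\[
Z_k(p)-Z_{m+1}(p)\le W+U_{m+1}(p+1)\le2W+2n\Gamma W+\sum_{l<k}b_l(p+1).
\]
Multiplying by $\Gamma$ proves~\eqref{eq.inner} in this case too.

Summing~\eqref{eq.inner} over $p$ yields $\|b_k\|\le C\|H_m\|+\Gamma\sum_{l<k}\|b_l\|$. By induction on $k$, $\|b_k\|\le CR$ for all $k\le m$. Then~\eqref{eq.F1}, \eqref{eq.b} and~\eqref{eq.tele} give $\|H_{m+1}\|\le CR$, which completes the induction. $\blacksquare$

\subsection{Proof of Lemma~\ref{lem.mirror}}

The new link adds the term $a_{ii'}(t)\,\vp(-x_i(t-h)-x_i(t))=-\Delta_i(t)$ to the right-hand side for agent $i$, and so turns its inequality into an equation. Since $\vp$ is odd, the equation for $i'$ is the negative of that for $i$. As $1\le x_i(t-h)+x_i(t)\le2$, we have $\Delta_i/\vp(2)\le a_{ii'}\le1$. The links between the two copies are symmetric, and the remaining claims follow. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm.length}}

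Let $C$ denote constants that depend only on the parameters listed in the theorem. We assume~\eqref{eq.long}.

We first reduce to a $1$-Lipschitz coupling. By Proposition~\ref{prop.phi}, $\vp=g\psi$ on $[-R_0,R_0]$, where $1\le g\le C$ and we set $g(0)=1$. Replace $\vp$ by $\psi$, and $a_{ij}(t)$ by $a_{ij}(t)g(\hat x^i_j(t)-x_i(t))$. The solution and its residuals are unchanged, and $K$ and $M$ grow by bounded factors. If $\vp$ satisfies~\eqref{D}, so does $\psi$. The original integrand in~\eqref{eq.length} is at most $C$ times the new one. So we may assume that $\vp$ is $1$-Lipschitz, and Lemma~\ref{lem.env} applies.

Next, for each $p\ge1$ we construct a decomposition $\ell_i=\sum_j\ell_{ij}$ with
\begin{equation}\label{eq.assign}
0\le\ell_{ij}\le C\min\{(X_j-X_i)^+,\,N_j\},
\end{equation}
where the argument $p$ is omitted.

\textbf{Case 1.} Let the network be type-symmetric. Put $\ell_{ij}=\kappa A^p_{ij}\vp^+(X_j-X_i)$. This is at most $\kappa M(X_j-X_i)^+$. It is also at most $\kappa KA^p_{ji}\vp^+(X_j-X_i)\le\kappa KN_j$.

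\textbf{Case 2.} Let the network be cut-balanced, and let~\eqref{D} hold. Consider a term $\kappa A^p_{ik}\vp(\gamma)$ of $\ell_i$, where $\gamma=X_k-X_i>0$. Among the sorted values of $X$ in $[X_i,X_k]$ there are two consecutive ones $v<v'$ with $v'-v\ge\gamma/n$. The set $S=\{j:X_j\ge v'\}$ contains $k$ but not $i$. By cut-balance, $A^p_{ik}\le Kn^2A^p_{jl}$ for some $j\in S$ and $l\notin S$. Both $X_j-X_l$ and $X_j-X_i$ are at least $\gamma/n$. Iterating~\eqref{D} gives $\vp(\gamma)\le C\vp(\gamma/n)$. Hence
\[
A^p_{ik}\vp(\gamma)\le Mn(X_j-X_i),\qquad A^p_{ik}\vp(\gamma)\le CA^p_{jl}\vp(X_j-X_l)\le CN_j.
\]
Assign the term to this $j$, and let $\ell_{ij}$ be the sum of the terms of $\ell_i$ assigned to $j$. There are at most $n$ of them, so~\eqref{eq.assign} holds.

In both cases, \eqref{eq.assign} and~\eqref{eq.repay} give the hypotheses of Lemma~\ref{lem.discrete}. That lemma and~\eqref{eq.repay} imply
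\begin{equation}\label{eq.sums}
\sum_{p\ge1}\sum_i\big(\ell_i(p)+N_i(p)+\omega_i(p)\big)\le CR.
\end{equation}

It remains to return to continuous time. Put $f_i^\pm=\sum_ja_{ij}\vp^+\big(\pm(\hat x^i_j-x_i)\big)$, so that $\dot x_i=f_i^+-f_i^--\Delta_i$. By~\eqref{eq.freeze},
\[
\int_{I_p}f_i^+\,dt\le\ell_i(p)+nM\omega_i(p),\quad p\ge1,
\]
and the integral over $I_0$ is at most $nMR$. Thus $\int_0^\infty f_i^+dt\le CR$. For every $T>0$,
\[
\int_0^T(f_i^-+\Delta_i)\,dt=\int_0^Tf_i^+\,dt+x_i(0)-x_i(T)\le CR.
\]
This bounds the first three terms in~\eqref{eq.length}. For the last one, the Lipschitz property gives
\[
\int_{I_p}a_{ij}|\vp(x_j-x_i)|\,dt\le\ell_i(p)+N_i(p)+M\big(\omega_i(p)+\omega_j(p)\big),\quad p\ge1,
\]
while the integral over $I_0$ is at most $MR$. Together with~\eqref{eq.sums}, this proves~\eqref{eq.length}.

Since $\dot x$ is summable, $x^*$ exists. If $x_i^*\ne x_j^*$, then $|\vp(x_j-x_i)|$ has a positive limit, and~\eqref{eq.length} shows that $a_{ij}$ is summable. $\blacksquare$

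\subsection{Proof of Corollary~\ref{cor.rate}}

By Proposition~\ref{prop.max}, all values from time $t_p-\bar h$ on lie in an interval of length $r$. Theorem~\ref{thm.length}, applied from time $t_p$, bounds the integral in~\eqref{eq.length} over $[t_p,\infty)$ by $Cr$.

Suppose that $r(t)>r/2$, and put $\rho=r/(4n)$. Let $J\subset[t_p,t]$ be a connecting interval with $\sum_i\int_J|\dot x_i|<\rho$. Since $r(\cdot)$ is non-increasing and $J$ has length at least $\bar h$, two values taken on $J$ differ by more than $r/2$. So at the left end of $J$, two agents differ by more than $r/2-\rho=(2n-1)\rho$. They are joined by a path of at most $n-1$ pairs $\{i,j\}$ with $\int_J(a_{ij}+a_{ji})\ge1$. One of these pairs differs by more than $2\rho$ at that instant, and hence by more than $\rho$ throughout $J$.

Every connecting interval in $[t_p,t]$ therefore contributes at least $\min\{\rho,\vp(\rho)\}$ to the integral. By~\eqref{L} with $w=0$, this is at least $\vp(\rho)/C$. So there are at most $Cr/\vp(\rho)$ non-overlapping ones. $\blacksquare$

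\subsection{Proof of Theorem~\ref{thm.fail}}

We construct solutions of the inequalities~\eqref{eq.ineq} with all initial values equal to $1$, and apply Lemma~\ref{lem.mirror}. Weights are zero and values are constant unless stated otherwise. While all weights vanish, the inequalities allow any value to decrease. To \emph{lower} an agent means to decrease its value in this way at a speed of at most $\vp(1)$, so that $\Delta_i\le\vp(1)$.

For parts (a) and (b), put $\tau=h/2$, $\Phi=\Phi_\tau$ and $\delta(z)=z-\Phi(z)$. The function $\delta$ is non-decreasing, it is positive for $z>0$, and
\begin{equation}\label{eq.delta}
\tau\vp(\Phi(z))\le\delta(z)\le\tau\vp(z).
\end{equation}
Take two agents, a number $z\in(0,1]$, and $w=\Phi(z)$. Suppose that $x_1=c$ and $x_2=c-w$ during the last $h$ units of time. For the next $h=2\tau$ units, the delayed values equal these constants. A \emph{$z$-cycle} consists of three steps.
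\begin{enumerate}
\item During time $\tau$, lower $x_2$ at constant speed to $c-z$. By~\eqref{eq.delta}, the speed $\delta(z)/\tau$ is at most $\vp(1)$.
\item During time $\tau$, put $a_{12}=a_{21}=1$ and let the residuals vanish. Both $c-x_2$ and $x_1-(c-w)$ obey $\dot y=-\vp(y)$, starting from $z$ and from $w$ respectively. So $x_2$ returns to $c-w$, and $x_1$ falls to $c-\delta(w)$.
\item Lower $x_2$ by $\delta(w)$, and wait for time $h$.
\end{enumerate}
A $z$-cycle restores the initial configuration, shifted down by $\delta(\Phi(z))$. It adds at least $\delta(z)$ to the integral of $\Delta_2$, and $\tau$ to that of $a_{12}$.

\textbf{Part (b).} If~\eqref{O} fails, choose $z\in(0,\theta]$ with $\Phi(z)=0$, and repeat the $z$-cycle forever. The shift is zero, so the solution and the weights are $2h$-periodic, and the values stay in $[1-\theta,1]$. Lemma~\ref{lem.mirror} gives a $2h$-periodic symmetric network with a split solution. Its persistent graph is the path $1,2,2',1'$, so it belongs to $\Crep$ with $t_p=2ph$.

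\textbf{Part (a).} By part (b), we may assume that~\eqref{O} holds and~\eqref{L} fails. We claim that
\begin{equation}\label{eq.inf}
\inf_{0<z\le1}\frac{\delta(\Phi(z))}{\delta(z)}=0.
\end{equation}
Suppose instead that $\delta(y)\le Q\delta(\Phi(y))$ for all $y\in(0,1]$. By continuity, any $z\in(0,\Phi(1)]$ equals $\Phi(y)$ for some such $y$. By~\eqref{eq.delta},
\[
\tau\vp(z)\le\delta(y)\le Q\delta(z)\le Q^2\delta(\Phi(z))\le Q^2\tau\vp(\Phi(z)).
\]
Let $0\le w\le z$. If $w\ge\Phi(z)$, then $\vp(z)\le Q^2\vp(w)$. If $w<\Phi(z)$, then $\tau\vp(z)\le Q\delta(z)\le Q(z-w)$. So the inequality in~\eqref{L} holds on $[0,\Phi(1)]$, where $\Phi(1)>0$. By Proposition~\ref{prop.phi}(a), \eqref{L} holds. This contradiction proves~\eqref{eq.inf}.

Choose $z_k\in(0,1]$ such that $q_k:=\delta(w_k)/\delta(z_k)\to0$, where $w_k=\Phi(z_k)$. Then $\delta(\Phi(z_k))\to0$. Since $\delta\circ\Phi$ is non-decreasing and positive on $(0,1]$, it follows that $z_k\to0$. Passing to a subsequence, we arrange that $\sum_k(z_k+2q_k)\le\theta/2$.

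The solution is built in stages. Stage $k$ starts with both agents at a common level. Lower $x_2$ by $w_k$ and wait for time $h$. Perform $\lceil1/\delta(z_k)\rceil\le2/\delta(z_k)$ consecutive $z_k$-cycles. Then lower $x_1$ by $w_k$, so that the agents are level again.

During stage $k$ the common level falls by at most $z_k+2q_k$. So $x_1\ge1-\theta/2$ at all times, and $x_2\ge x_1-z_k\ge1-\theta$ during stage $k$. Each stage adds at least $1$ to the integral of $\Delta_2$ and at least $\tau$ to that of $a_{12}$. Hence the stages fill $[0,\infty)$ and both integrals diverge. Lemma~\ref{lem.mirror} now gives the required network.

\textbf{Part (c).} If~\eqref{D} fails, there are $z_k\in(0,1]$ with $q_k:=\vp(z_k)/\vp(2z_k)\to0$, and necessarily $z_k\to0$. Passing to a subsequence, we arrange that $2\vp(2z_k)\le\vp(1)$ and $\sum_k(2z_k+q_k)\le\theta$.

Take three agents and no delays. Stage $k$ starts with all of them at a common level. Lower $x_2$ by $z_k$ and $x_3$ by $2z_k$. Then, during time $1/\vp(2z_k)$, put $a_{12}=a_{23}=a_{31}=1$ and let all three values decrease at speed $\vp(z_k)$. This satisfies~\eqref{eq.ineq} with
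\[
\Delta_1=\Delta_2=0,\qquad\Delta_3=\vp(2z_k)+\vp(z_k)\le\vp(1).
\]
Finally, lower agents $1$ and $2$ to the level of agent $3$.

The common level falls by $2z_k+q_k$, so all values stay in $[1-\theta,1]$. Each stage adds at least $1$ to the integral of $\Delta_3$. The directed cycle is weight-balanced, and it is persistent because $\sum_k1/\vp(2z_k)=\infty$. Lemma~\ref{lem.mirror} with $h=0$ completes the proof. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm.main}}

Necessity follows from Theorem~\ref{thm.fail} and the inclusion $\Csym\subset\Ccut$. Solutions of~\eqref{eq.eq} are bounded solutions of~\eqref{eq.ineq}, so it suffices to prove sufficiency for the latter. In cases (b) and (c) this is Theorem~\ref{thm.length}. In case (a) we use the standard argument in which a deficit spreads through the graph, cf.~\cite{Moreau,PC20}. The flow $\Phi_s$ takes the place of the exponential estimates.

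Assume~\eqref{O} and~\eqref{eq.long}, and let $x$ be a bounded solution of~\eqref{eq.ineq} on a network in $\Crep$. By Proposition~\ref{prop.max}, $\La(t)$ decreases to a finite limit $\La^*$. Suppose that some $x_i$ does not tend to $\La^*$. Then there is $\sigma>0$ such that $x_i(s)\le\La(s)-\sigma$ for arbitrarily large $s$.

Fix such an $s$, with $s\in I_p$. Put $y_j=\La(s)-x_j$, which is nonnegative on $[s-\bar h,\infty)$. For almost all $t\ge s$,
\begin{equation}\label{eq.y}
\dot y_j\ge\sum_la_{jl}\,\vp(\hat y^j_l-y_j)\ge-\alpha_j\vp(y_j).
\end{equation}
The integral of $\alpha_j$ over $[t_p,t_{p+2n}]$ is at most $B=2n^2M$. Separation of variables in~\eqref{eq.y} and condition~\eqref{O} show that, for $\eta>0$,
\begin{equation}\label{eq.keep}
y_j(t)\ge\eta\quad\Longrightarrow\quad y_j(t')\ge\Phi_B(\eta)>0,\qquad s\le t\le t'\le t_{p+2n}.
\end{equation}

We show by induction on $k\in[1:n]$ that some $k$ agents satisfy $y_j\ge\sigma_k$ on $[t_{p+2k-1},t_{p+2n}]$, where $\sigma_k>0$ does not depend on $s$. For $k=1$ take agent $i$ and $\sigma_1=\Phi_B(\sigma)$.

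Let $S$ be such a set of $k<n$ agents. By Definition~\ref{def.networks}, $A^{p+2k}_{jl}\ge\ve$ for some $j\notin S$ and $l\in S$. By~\eqref{eq.long}, $\hat y^j_l\ge\sigma_k$ on $I_{p+2k}$. Choose $\eta\in(0,\sigma_k/2]$ with $\eta+B\vp(\eta)<\ve\vp(\sigma_k/2)$. If $y_j<\eta$ throughout $I_{p+2k}$, then~\eqref{eq.y} gives
\[
y_j(t_{p+2k+1})\ge\ve\vp(\sigma_k/2)-B\vp(\eta)>\eta,
\]
which is absurd. So $y_j\ge\eta$ at some point of $I_{p+2k}$. By~\eqref{eq.keep}, the set $S\cup\{j\}$ has the required property with $\sigma_{k+1}=\Phi_B(\eta)$.

For $k=n$ we obtain $\La(t_{p+2n})\le\La(s)-\sigma_n$. Letting $s\to\infty$ gives $\La^*\le\La^*-\sigma_n$, a contradiction. Hence all $x_i(t)$ tend to $\La^*$. $\blacksquare$

\begin{thebibliography}{99}

\bibitem{OM} R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.

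\bibitem{WX} L.~Wang and F.~Xiao, ``Finite-time consensus problems for networks of dynamic agents,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~4, 2010.

\bibitem{Moreau} L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004; arXiv:math/0409010.

\bibitem{LFM} Z.~Lin, B.~Francis, and M.~Maggiore, ``State agreement for continuous-time coupled nonlinear systems,'' \emph{SIAM J. Control Optim.}, vol.~46, no.~1, 2007.

\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, 2013.

\bibitem{MNP} A.~S. Matveev, I.~Novinitsyn, and A.~V. Proskurnikov, ``Stability of continuous-time consensus algorithms for switching networks with bidirectional interaction,'' in \emph{Proc. European Control Conf.}, 2013.

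\bibitem{MH} S.~Martin and J.~M. Hendrickx, ``Continuous-time consensus under non-instantaneous reciprocity,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~9, 2016.

\bibitem{PFT} R.~Parasnis, M.~Franceschetti, and B.~Touri, ``Towards a Perron--Frobenius theorem for strongly aperiodic stochastic chains,'' arXiv:2204.00573, 2022.

\bibitem{PC17} A.~V. Proskurnikov and M.~Cao, ``Differential inequalities in multi-agent coordination and opinion dynamics modeling,'' \emph{Automatica}, vol.~85, 2017.

\bibitem{PCC} A.~V. Proskurnikov, G.~C. Calafiore, and M.~Cao, ``Recurrent averaging inequalities in multi-agent control and social dynamics modeling,'' \emph{Annual Reviews in Control}, vol.~49, 2020.

\bibitem{PJM} A.~Papachristodoulou, A.~Jadbabaie, and U.~M\"unz, ``Effects of delay in multi-agent consensus and oscillator synchronization,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~6, 2010.

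\bibitem{MPA} U.~M\"unz, A.~Papachristodoulou, and F.~Allg\"ower, ``Consensus in multi-agent systems with coupling delays and switching topology,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~12, 2011.

\bibitem{PC20} A.~V. Proskurnikov and G.~Calafiore, ``New results on delay robustness of consensus algorithms,'' arXiv:2009.02714, 2020.

\bibitem{PC23} A.~V. Proskurnikov and G.~C. Calafiore, ``Delay robustness of consensus algorithms: Continuous-time theory,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~9, 2023.

\bibitem{Has} J.~Haskovec, ``Direct proof of unconditional asymptotic consensus in the Hegselmann--Krause model with transmission-type delay,'' arXiv:2010.14071, 2020.

\bibitem{CCP} C.~Cicolani, E.~Continelli, and C.~Pignotti, ``Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs,'' arXiv:2608.27263, 2026.

\bibitem{McS} E.~J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, no.~12, 1934.

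\end{thebibliography}

\end{document}
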